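\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Sec}[1]{Sec.\,\ref{#1}}
\newcommand{\Eq}[1]{Eq.\,\ref{#1}}
\newcommand{\Theorem}[1]{Theorem~\ref{#1}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Vol}{M_t^{(j)}}
\newcommand{\heta}{\widehat{\eta}_j}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\inlinetitle}[1]{\smallskip\noindent\textbf{\emph{#1}.}}

\begin{document}

\title{A Short Proof of the Concentration Inequality for Node-level Anomaly Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Le Bars and Kalogeratos on the deviation of a node's communication volume from the volume predicted by a consistent regressor. Their proof splits this deviation into noise, fluctuation and bias, and treats the fluctuation with McDiarmid's inequality under a stability assumption. We give a proof of a few lines that uses only Markov's inequality and Hoeffding's bound for Bernoulli variables, which we also prove. It rests on one observation: there are finitely many event fingerprints, so a consistent regressor is, with high probability, accurate on all those that can occur. The shorter argument gives a stronger theorem. The stability assumption is removed, and the prediction intervals become more than three times narrower.
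\end{abstract}

\section{Introduction}
A node of a communication network that receives far fewer messages than the activity around it would suggest may have broken down. Le Bars and Kalogeratos \cite{lebars} turn this idea into a statistical test. From $n_0$ normal events, they learn the probability that node $j$ joins an event given the other participants. Summing these probabilities over the $n_t$ events of a new time interval gives a prediction $\hmu$ of the node's volume $\Vol$, and a large prediction error raises an alarm.

Their main result \cite[Theorem~1]{lebars} controls the false alarms. It states that, as $n_0\to\infty$, the probability that $|\Vol-\hmu|>s$ is asymptotically at most
\begin{equation}\label{eq:old}
B(s)\triangleq\min_{k\in[0,s]}\Big\{2e^{-2k^2/n_t}+2e^{-(s-k)^2/(2n_t)}\Big\}.
\end{equation}
The training and test distributions must share their support and the conditional probability being learned. The regressor must be weakly consistent. It must also be \emph{stable}: replacing one training event changes its output by at most $\kappa(n_0)$, where $n_0\kappa^2(n_0)\to0$.

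In this note we show that the estimation error needs no concentration inequality of its own, because consistency already makes it vanish in probability. This has two consequences. First, McDiarmid's inequality and the bias estimate drop out of the proof, and stability drops out of the hypotheses. Second, $B(s)$ improves to $2e^{-2s^2/n_t}$, the bound available when the conditional probability is known exactly.

\section{Related Work}\label{sec:related}
The model of \cite{lebars} builds on link streams \cite{latapy}, and is an alternative to detectors based on time-aggregated counts such as \cite{heard}. The only earlier proof of \Eq{eq:old} that we know of is the original one. It handles three terms:
\begin{itemize}
\item \emph{Noise}: the deviation of $\Vol$ from its conditional mean $\mu^*$, by Hoeffding's inequality \cite{hoeffding}.
\item \emph{Fluctuation}: the deviation of $\mu^*-\hmu$ from its expectation, by McDiarmid's inequality \cite{mcdiarmid} in all $n_0+n_t$ events. This step uses stability and produces the second exponential in \Eq{eq:old}.
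\item \emph{Bias}: the expectation of $\mu^*-\hmu$, by two uses of Jensen's inequality and a Cauchy-Schwarz change of measure from the test to the training distribution.
\end{itemize}
We take the comparison with $\mu^*$ and the treatment of the noise from \cite{lebars}. The other two steps are replaced by one use of Markov's inequality.

The tools are classical. Absorbing an error that vanishes in probability into an arbitrarily small shift of the threshold is the argument behind Slutsky's lemma \cite[Ch.~2]{vdv}. The setting is an instance of covariate shift \cite{shimodaira}, where training and test errors are usually compared through a likelihood ratio, possibly truncated; see \cite{ma}. We use that device only in a remark after the proof.

\section{Model Description and Methodology}

\subsection{The model}
We recall the setting of \cite{lebars}. The network has $N$ nodes, and one node $j$ is fixed throughout. Timestamps play no role in the argument and are left out.

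\begin{definition}
(Fingerprint and stream): An event is described by its fingerprint $X\in\{0,1\}^N$, the indicator vector of its participants. A stream is a finite sequence of events. We write $X^{(j)}$ for coordinate $j$ of $X$, and $X^{(-j)}$ for the vector of the remaining coordinates.
\end{definition}

\begin{assumption}\label{ass:indep}
Each stream has a non-random length and consists of independent events.
\end{assumption}

\begin{definition}
(Conditional probability function): For each value $z$ that $X^{(-j)}$ takes with positive probability,
\[
\eta_j^*(z)\triangleq\Prob\big(X^{(j)}=1\mid X^{(-j)}=z\big).
\]
\end{definition}

Let $\cS_t=(X_1,\ldots,X_{n_t})$, $n_t\geq1$, be a test stream whose events have distribution $\Prob_X$, and put $Z_i=X_i^{(-j)}$. The volume of node $j$ and its conditional mean are
\[
\Vol=\sum_{i=1}^{n_t}X_i^{(j)},\qquad \mu^*=\sum_{i=1}^{n_t}\eta_j^*(Z_i).
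\]
Given all the $Z_i$, the volume is a sum of independent Bernoulli variables. Hoeffding's bound, proved in the Appendix, therefore gives for all $u>0$:
\begin{equation}\label{eq:hoeffding}
\Prob\big(|\Vol-\mu^*|\geq u\big)\leq 2e^{-2u^2/n_t}.
\end{equation}

\subsection{Methodology}
The unknown function $\eta_j^*$ is estimated by a real-valued regressor $\heta$, computed from a training stream $\cS_0$ of $n_0$ events with distribution $\Prob_{X^0}$. The predicted volume is
\[
\hmu=\sum_{i=1}^{n_t}\heta(Z_i).
\]
Let $p(z)$ be the probability that a training fingerprint equals $z$ outside coordinate $j$, and let $\cZ=\{z:p(z)>0\}$. The set $\cZ\subseteq\{0,1\}^{N-1}$ is finite, so
\[
p_*\triangleq\min_{z\in\cZ}p(z)>0.
\]

\begin{definition}
(Weak consistency \textup{\cite{gyorfi}}): The regressor is weakly consistent if its risk
\begin{equation}\label{eq:risk}
R(n_0)\triangleq\Exp\Big[\sum_{z\in\cZ}p(z)\big(\heta(z)-\eta_j^*(z)\big)^2\Big]
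\end{equation}
tends to $0$ as $n_0\to\infty$.
\end{definition}

As in \cite{lebars}, the two distributions and $n_t$ stay fixed while $n_0$ grows.

\subsection{Model-free prediction intervals}

\begin{theorem}\label{thm:main}
Suppose that the support of $\Prob_X$ is contained in that of $\Prob_{X^0}$, that their conditional probability functions agree where both are defined, and that $\heta$ is weakly consistent. Then, for every $s\geq0$:
\begin{equation}\label{eq:main}
\limsup_{n_0\to\infty}\Prob\big(|\Vol-\hmu|>s\big)\leq 2e^{-2s^2/n_t}\leq B(s).
\end{equation}
\end{theorem}

\begin{proof}
The second inequality holds because $k\leq s$ in \Eq{eq:old}. The first is trivial for $s=0$, so let $0<\varepsilon<s$. Call the regressor \emph{accurate} if
\[
|\heta(z)-\eta_j^*(z)|\leq\varepsilon/n_t\quad\text{for all }z\in\cZ.
\]
If it is not accurate, some term of the sum in \Eq{eq:risk} exceeds $p_*\varepsilon^2/n_t^2$. By Markov's inequality applied to that sum, this has probability at most $n_t^2R(n_0)/(p_*\varepsilon^2)$.

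Almost surely all the $Z_i$ lie in $\cZ$, so an accurate regressor has $|\hmu-\mu^*|\leq\varepsilon$. In that case $|\Vol-\hmu|>s$ implies $|\Vol-\mu^*|>s-\varepsilon$. Hence, by \Eq{eq:hoeffding}:
\begin{equation}\label{eq:finite}
\Prob\big(|\Vol-\hmu|>s\big)\leq 2e^{-2(s-\varepsilon)^2/n_t}+\frac{n_t^2R(n_0)}{p_*\varepsilon^2}.
\end{equation}
Let $n_0\to\infty$, and then $\varepsilon\to0$.
\end{proof}

\inlinetitle{Remark} The hypotheses of \cite[Theorem~1]{lebars} include ours, so \Eq{eq:main} proves that theorem. Its statement is printed with $\lim$, while the consequence drawn just after it is printed with $\limsup$. The latter is the correct reading, since the limit can fail to exist under all the original hypotheses (\Sec{sec:nolimit}).

The distinction concerns only finitely many $s$. Indeed, $D=|\Vol-\mu^*|$ has finitely many possible values, and they do not depend on $n_0$. If $s>0$ is not among them, take $\varepsilon$ smaller than its distance to them. For an accurate regressor, the events $\{|\Vol-\hmu|>s\}$ and $\{D>s\}$ then coincide. Thus the limit exists and equals $\Prob(D>s)$.

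\inlinetitle{Remarks on \Theorem{thm:main}} First, for $\delta\in(0,1)$, the interval
\[
[\hmu-s_\delta,\ \hmu+s_\delta],\qquad s_\delta=\sqrt{n_t\log(2/\delta)/2},
\]
contains $\Vol$ with asymptotic probability at least $1-\delta$. This is the `plug-in' interval proposed in \cite{lebars}, which therefore needs no widening in the limit. In comparison, every $k$ in \Eq{eq:old} satisfies $k\leq s/3$ or $s-k\leq2s/3$, so $B(s)>2e^{-2s^2/(9n_t)}$. Reaching $B(s)\leq\delta$ thus requires $s>3s_\delta$.

Second, \Eq{eq:finite} holds for every $n_0$, but it is informative only once the risk is small. Its last term is polynomial in $1/\varepsilon$. For a stable regressor and a finite training stream, the exponential estimate obtained from McDiarmid's inequality in \cite{lebars} may be better. This advantage disappears in the limit.

Finally, $p_*$ can be very small, but neither it nor the finiteness of $\cZ$ is essential. Suppose that the two streams are independent, and that the test distribution of $Z_1$ has density $w$ with respect to its training distribution. Fix $L>0$. Unless some $w(Z_i)$ exceeds $L$, we have
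\[
(\hmu-\mu^*)^2\leq n_t\sum_{i=1}^{n_t}\big(\heta(Z_i)-\eta_j^*(Z_i)\big)^2\,\mathbf{1}_{\{w(Z_i)\leq L\}},
\]
and the right-hand side has expectation at most $n_t^2LR(n_0)$. The last term of \Eq{eq:finite} can then be replaced by
\[
n_t\,\Prob\big(w(Z_1)>L\big)+n_t^2LR(n_0)/\varepsilon^2.
\]
Letting $n_0\to\infty$, $L\to\infty$ and $\varepsilon\to0$, in this order, gives \Eq{eq:main} for covariates in any measurable space, with the sum in \Eq{eq:risk} read as an integral.

\section{Examples}
Both examples use $N=3$ and $j=3$. In each stream, nodes $1$ and $2$ take part in every event, and node $3$ joins with probability $1/2$. Thus $\eta_j^*=1/2$. The regressors below ignore the training events, so they are stable with $\kappa=0$.

\subsection{The limit need not exist}\label{sec:nolimit}
Take $n_t=1$ and $s=1/2$. Let $\heta=1/2$ for odd $n_0$, and $\heta=1/2+1/n_0$ for even $n_0$. Then $R(n_0)\leq n_0^{-2}$, and every hypothesis of \cite[Theorem~1]{lebars} holds. For odd $n_0$, the prediction error always equals $1/2$ in absolute value. For even $n_0$, it exceeds $1/2$ exactly when node $3$ is absent. So $\Prob(|\Vol-\hmu|>s)$ alternates between $0$ and $1/2$.

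\subsection{The exponent is optimal}
Take $\heta=1/2$ and $s=u\sqrt{n_t}$ with $u>0$. By the central limit theorem, $\Prob(|\Vol-\hmu|>s)$ tends to $\Prob(|G|>2u)$ as $n_t\to\infty$, where $G$ is standard normal. The latter probability is $e^{-(2+o(1))u^2}$ as $u\to\infty$. Hence no bound $Ce^{-cs^2/n_t}$ with absolute constants $C$ and $c>2$ can replace $2e^{-2s^2/n_t}$ in \Theorem{thm:main}.

\section{Conclusions}
We derived the concentration inequality of \cite{lebars} from Hoeffding's bound for the noise and Markov's inequality for the estimation error. The proof requires nothing of the regressor beyond weak consistency, and it yields the optimal exponent. A natural next step is to obtain sharp intervals for specific regressors when $n_t$ is comparable to $n_0$, a regime that neither limit theorem covers.

\section*{Appendix}
\noindent\textbf{Hoeffding's bound} (\Eq{eq:hoeffding}). The following is the standard exponential-moment argument \cite{hoeffding}.

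\begin{proof}
For a Bernoulli variable $Y$ with parameter $q\in[0,1]$, let
\[
\psi(\lambda)=\log\Exp\big[e^{\lambda(Y-q)}\big]=\log(1-q+qe^\lambda)-\lambda q.
\]
Then $\psi(0)=\psi'(0)=0$ and $\psi''(\lambda)=r(1-r)\leq1/4$, where $r=qe^\lambda/(1-q+qe^\lambda)$. By Taylor's formula, $\psi(\lambda)\leq\lambda^2/8$ for all real $\lambda$.

Given $Z_i$, the variable $X_i^{(j)}$ is Bernoulli with parameter $\eta_j^*(Z_i)$. Averaging over $Z_i$, the residual $\xi_i=X_i^{(j)}-\eta_j^*(Z_i)$ satisfies $\Exp[e^{\lambda\xi_i}]\leq e^{\lambda^2/8}$. The residuals are independent by Assumption~\ref{ass:indep}, and their sum is $\Vol-\mu^*$. For either sign and any $\lambda>0$, Markov's inequality gives
\[
\Prob\big(\pm(\Vol-\mu^*)\geq u\big)\leq e^{-\lambda u+n_t\lambda^2/8}.
\]
Take $\lambda=4u/n_t$ and add the two bounds.
\end{proof}

\begin{thebibliography}{9}

\bibitem{lebars}
B.~Le~Bars and A.~Kalogeratos, ``A probabilistic framework to node-level anomaly detection in communication networks,'' \emph{arXiv:1902.04521}, 2019.

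\bibitem{latapy}
M.~Latapy, T.~Viard, and C.~Magnien, ``Stream graphs and link streams for the modeling of interactions over time,'' \emph{arXiv:1710.04073}, 2017.

\bibitem{heard}
N.~Heard, D.~Weston, K.~Platanioti, and D.~Hand, ``Bayesian anomaly detection methods for social networks,'' \emph{The Annals of Applied Statistics}, vol.~4, no.~2, pp. 645--662, 2010.

\bibitem{hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. of the American Statistical Association}, vol.~58, no.~301, pp. 13--30, 1963.

\bibitem{mcdiarmid}
C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge University Press, 1989, pp. 148--188.

\bibitem{vdv}
A.~W. van~der~Vaart, \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{shimodaira}
H.~Shimodaira, ``Improving predictive inference under covariate shift by weighting the log-likelihood function,'' \emph{J. of Statistical Planning and Inference}, vol.~90, no.~2, pp. 227--244, 2000.

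\bibitem{ma}
C.~Ma, R.~Pathak, and M.~J. Wainwright, ``Optimally tackling covariate shift in RKHS-based nonparametric regression,'' \emph{arXiv:2205.02986}, 2022.

\bibitem{gyorfi}
L.~Gy{\"o}rfi, M.~Kohler, A.~Krzy\.{z}ak, and H.~Walk, \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

\end{thebibliography}
\end{document}
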